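\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}

\title{TUP: A Trace Update Policy with Exponentially Accurate Surrogates for Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe policy optimization methods such as CPO and CUP replace the return and the costs by linear surrogates. Their guarantees charge a penalty for the surrogate error, which is at best quadratic in the size of the update. We show that this error comes from deploying the update without memory. We construct a \emph{trace policy}, which remembers one number, a running sum of importance ratios, and uses no knowledge of the dynamics, the reward or the costs.
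\textbf{(i)} Its true return and costs match their surrogates with the smallest worst-case error that any policy can have. For a trust region of radius $v$, which is about twice the KL radius for Gaussian policies, the normalized error is at most $2\exp(-\sqrt{2(1-\gamma)/v})$.
\textbf{(ii)} If the current policy mixes in time $\tau$, a windowed variant has error of order $\exp(-1/\sqrt{8\tau v})$, uniformly in the discount factor. Both exponents have the optimal order. In contrast, every stationary update computed from exact on-policy values and state frequencies has worst-case error $\Omega(v/(1-\gamma))$.
\textbf{(iii)} The resulting algorithm, TUP, solves one convex program per update and has no step size or penalty coefficient. Given exact on-policy quantities, it is feasible and monotone at every update, for any number of constraints. It reaches $\varepsilon$-stationarity in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ updates. Under coverage and Slater's condition it is $\varepsilon$-optimal after $O(\log^2\varepsilon^{-1})$ updates.
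\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that controls real equipment has to respect cost limits while it is still learning. The usual model is the constrained Markov decision process (CMDP) \citep{altman1999}. The main difficulty is that the agent must decide whether a new policy is safe before running it, using only what it has observed under the current policy.

CPO \citep{achiam2017}, PCPO \citep{yang2020}, FOCOPS \citep{zhang2020} and CUP \citep{yang2022a,yang2022b} make this decision with a surrogate that is linear in the new policy. The surrogate ignores the change of the state distribution. Following \citet{kakade2002} and \citet{schulman2015}, the resulting error is bounded by a divergence between the two policies. If the bound is enforced, the updates are very small. If it is dropped, as in most implementations, it becomes a possible constraint violation.

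\citet{yang2022a} tried to escape this trade-off with the generalized advantage estimator (GAE). Their bound has a penalty proportional to $\gamma(1-\lambda)/(1-\gamma\lambda)$, where $\lambda$ is the trace parameter of GAE. It therefore predicts that a long eligibility trace removes the penalty. The prediction fails for the stationary policy that CUP deploys (Remark~\ref{rem:cup}), but it suggests a different question. The surrogate describes the return and the costs that the algorithm hopes to obtain. \emph{Is there some other policy, which can be run without a model, that actually obtains them?}

\subsection{Our Main Work}

We answer this question positively. The trace has to be carried by the policy itself. Given the current policy $\pi$ and a proposal $\pi'$, start from $W_0=1$ and act by
\begin{equation}\label{eq:trace-policy}
\sigma(a|s_t,W_t)\ \propto\ \Big(\pi(a|s_t)+\frac{\pi'(a|s_t)-\pi(a|s_t)}{W_t}\Big)^{+},
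\qquad
W_{t+1}=W_t+\frac{\pi'(a_t|s_t)}{\pi(a_t|s_t)}-1 .
\end{equation}
Running $\pi'$ multiplies the importance ratios along a trajectory, and the cross terms of this product are the surrogate error. The rule (\ref{eq:trace-policy}) makes the ratios add. The only error left comes from trajectories on which the sum would become negative.

In Section~\ref{sec:bounds}, Theorem~\ref{thm:main} bounds the error of (\ref{eq:trace-policy}), for all rewards and costs at once, by the expected negative part of the trace. It also shows that no policy has a smaller worst-case error, whatever $\pi$ and $\pi'$ are. Theorem~\ref{thm:size} shows that inside a trust region this error is smaller than every power of the step size. Theorem~\ref{thm:mixing} replaces the horizon by the mixing time of the current policy. Theorem~\ref{thm:lower} proves that the exponents are optimal and that memory is necessary. In particular, no sharper analysis of the existing updates can give our bounds.

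In Section~\ref{sec:algorithm}, we turn these bounds into the \emph{trace update policy} (TUP) algorithm. Like CUP it has an improvement step and a projection step, but its projection changes neither the return nor the costs. Theorem~\ref{thm:algorithm} gives exact feasibility, monotone improvement and convergence rates. The guaranteed gain of an update is linear in the surrogate gain, up to a logarithm, where the classical guarantee is quadratic.

\section{Preliminaries}

We consider an MDP with a countable state space $\calS$, a finite action space $\calA$, transition kernel $\Pro(s'|s,a)$, initial distribution $\rho_0$ and discount factor $\gamma\in(0,1)$. A \emph{signal} is a bounded function $g:\calS\times\calA\to\R$, such as a reward or a cost. Its span is $\spn(g)=\sup g-\inf g$. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$.

The letter $\pi$ denotes a stationary policy, with state transition matrix $\mathbf P_\pi$. The letter $\sigma$ denotes a policy that may depend on the history. Its return and its occupancies are
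\[
J^g(\sigma)=\E_\sigma\sum_{t\ge0}\gamma^tg(s_t,a_t),\quad
\mu_\sigma(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pro_\sigma(s_t=s,a_t=a),\quad
d_\sigma(s)=\sum_a\mu_\sigma(s,a).
\]
A \emph{normalized} return or error is one multiplied by $1-\gamma$. The value, action-value and advantage functions of $\pi$ are $V^g_\pi$, $Q^g_\pi$ and $A^g_\pi$. Telescoping $V_\pi^g$ along a trajectory gives the identity of \citet{kakade2002}, which holds for every $\sigma$:
\begin{equation}\label{eq:pdl}
J^g(\sigma)-J^g(\pi)=\sum_{t\ge0}\gamma^t\,\E_\sigma\big[A^g_\pi(s_t,a_t)\big].
\end{equation}

\subsection{Surrogate Functions and GAE}

For a proposal $\pi'$, let $\bar A^g(s)=\sum_a\pi'(a|s)A^g_\pi(s,a)$. The surrogate, and the error of a policy $\sigma$ relative to it, are
\[
L^g_\pi(\pi')=\frac1{1-\gamma}\E_{s\sim d_\pi}\big[\bar A^g(s)\big],
\qquad
\err^g(\sigma)=J^g(\sigma)-J^g(\pi)-L^g_\pi(\pi').
\]
The classical performance difference bounds concern $\err^g(\pi')$.

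Given a bounded critic $V$, GAE \citep{schulman2016} is $\hat A_t=\sum_{l\ge0}(\gamma\lambda)^l\delta_{t+l}$, where $\delta_t=g(s_t,a_t)+\gamma V(s_{t+1})-V(s_t)$. Write $\pi'\ll\pi$ if $\pi'$ only uses actions that $\pi$ uses. In that case
\begin{equation}\label{eq:gae}
L^g_\pi(\pi')=\E_\pi\sum_{t\ge0}\gamma^t\Big(\frac{\pi'(a_t|s_t)}{\pi(a_t|s_t)}-1\Big)\hat A_t
\end{equation}
whenever $\lambda=1$ or $V=V^g_\pi$.

\subsection{Safe Reinforcement Learning}

A CMDP has a reward $r$, costs $c_1,\dots,c_m$ and limits $b_1,\dots,b_m$. We take $r$ and the $c_i$ with values in $[0,1]$. A policy $\sigma$ is \emph{feasible} if $J^{c_i}(\sigma)\le b_i$ for all $i$. The goal is to maximize $J^r$ over feasible policies. When $\calS$ is finite and a feasible policy exists, there is a stationary maximizer $\pi_\star$ \citep{altman1999}.

\section{Performance Difference Bounds for Trace Policies}\label{sec:bounds}

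In this section the policies $\pi$ and $\pi'$ are fixed. We look for a policy $\sigma$ that makes $\err^g(\sigma)$ small for all signals $g$ together.

\subsection{Some Additional Notations}

Let $f(s,a)=\pi'(a|s)/\pi(a|s)-1$, with $f(s,a)=+\infty$ if $\pi(a|s)=0$, and let $f_t=f(s_t,a_t)$. The \emph{trace} and its \emph{negative mass} are
\[
W_t=1+\sum_{u<t}f_u,\qquad N(\pi,\pi')=\sum_{t\ge0}\gamma^t\,\E_\pi\big[W_{t+1}^-\big].
\]
At $\lambda=1$, the coefficient of $\gamma^t\delta_t$ in (\ref{eq:gae}) is $W_{t+1}-1$, which explains the name. The quantity $N$ is an expectation under the current policy. It is convex in $\pi'$, and $N(\pi,\pi)=0$.

The \emph{trace policy} $\sigma_{\pi,\pi'}$ is the rule (\ref{eq:trace-policy}), with $1/\infty=0$. It never chooses an action that makes the trace nonpositive, so it is well defined.

The \emph{radius} $v(\pi,\pi')$ is the least $v\in[0,\infty]$ such that
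\begin{equation}\label{eq:radius}
\E_{a\sim\pi(\cdot|s)}\big[e^{-\theta f(s,a)}\big]\le e^{\theta^2v/2}\qquad\text{for all }s\in\calS,\ \theta\ge0.
\end{equation}
Letting $\theta\to0$ shows that a finite radius forces $\E_{a\sim\pi}f(s,a)=0$, that is, $\pi'\ll\pi$. The radius is quadratic in the step size: $v(\pi,\pi+\eta(\pi'-\pi))=\eta^2v(\pi,\pi')$ for $0<\eta\le1$. It is small in the usual trust regions.
\begin{itemize}
\item If $\pi'\ll\pi$ and the finite values of each $f(s,\cdot)$ lie in an interval of length $D$, then $v\le D^2/4$ by Hoeffding's lemma. For softmax policies whose logits move by at most $\eta$, we can take $D=e^{2\eta}-1$.
\item For Gaussian policies with a common covariance and KL divergence at most $\delta$ in every state, $v\le2\delta e^{2\delta}$ (Appendix~\ref{app:size}). The upper bounds of Theorems~\ref{thm:main}--\ref{thm:mixing} hold for continuous spaces, with the sums in the proofs replaced by integrals.
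\end{itemize}

\subsection{Main Results}

To \emph{record the trace} means to replace the state $s_t$ by $(s_t,W_t)$. This changes neither the dynamics of $s_t$ nor the policies $\pi$ and $\pi'$. It only allows more signals.

\begin{theorem}[Optimal Realization of the Surrogate]\label{thm:main}
For any two stationary policies $\pi,\pi'$ and every signal $g$,
\begin{equation}\label{eq:main}
\Big|J^g(\sigma_{\pi,\pi'})-J^g(\pi)-L^g_\pi(\pi')\Big|\le\spn(g)\,N(\pi,\pi').
\end{equation}
Conversely, after recording the trace, there is a cost $c$ with values in $\{0,1\}$ such that every policy $\sigma$ has $\err^c(\sigma)\ge N(\pi,\pi')$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The converse applies to every $\sigma$, including $\pi'$ and policies that know the model. Recording the trace does not change averaged or maximal divergences between $\pi$ and $\pi'$. Hence any penalty built from such divergences that bounds $|\err^g(\pi')|$, for all MDPs and all $g$ with values in $[0,1]$, is at least $N$.

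Potential shaping leaves $\err^g$ unchanged. So $\spn(g)$ in (\ref{eq:main}) may be replaced by $\spn(g+\gamma\Pro\varphi-\varphi)$ for any bounded $\varphi:\calS\to\R$, and in particular by $\spn(A^g_\pi)$.

\begin{theorem}[Size of the Error]\label{thm:size}
Let $N=N(\pi,\pi')$.
\begin{enumerate}
\item[(i)] In all cases, $(1-\gamma)N\le\frac1{1-\gamma}\E_{s\sim d_\pi}\big[\KL(\pi(\cdot|s)\,\|\,\pi'(\cdot|s))\big]$.
\item[(ii)] If $v(\pi,\pi')\le v$ with $0<v\le(1-\gamma)/2$, then $(1-\gamma)N\le2\exp\big(-\sqrt{2(1-\gamma)/v}\big)$.
\item[(iii)] If $\pi'\ge(1-x)\pi$ with $0<x\le(1-\gamma)/2$, then $(1-\gamma)N\le\exp\big(-(1-\gamma)/(2x)\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:size}.\end{proof}

\begin{remark}[Comparison with \citealp{achiam2017}]
Suppose that some algorithm returns a proposal with radius at most $v\le(1-\gamma)/2$ that satisfies the surrogate constraint $J^c(\pi)+L^c_\pi(\pi')\le b$. Theorems~\ref{thm:main} and~\ref{thm:size} give
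\[
J^c(\sigma_{\pi,\pi'})\le b+\frac2{1-\gamma}\exp\Big(-\sqrt{2(1-\gamma)/v}\Big).
\]
CPO guarantees a violation of order $\sqrt\delta/(1-\gamma)^2$ at average KL radius $\delta$. Bounds of TRPO type, which like ours restrict the step in every state, are linear in the radius. To keep the normalized violation below $\xi$, they need a radius proportional to $\xi$. The trace policy allows the radius $2(1-\gamma)/\log^2(2/\xi)$ for $\xi\le1/4$.
\end{remark}

\begin{remark}[Comparison with \citealp{yang2022a}]\label{rem:cup}
At $\lambda=1$, the penalty in Proposition~1 of that paper is zero and its state distribution $d^\lambda_\pi$ equals $\rho_0$. The statement becomes $J^r(\pi')-J^r(\pi)\ge\E_{s\sim\rho_0}[\bar A^r(s)]$. This fails whenever $\pi'$ agrees with $\pi$ on the initial states and has a smaller return. We do not use the bounds of that paper. Theorems~\ref{thm:main} and~\ref{thm:size} show that the effect it predicts is nevertheless real: the $\lambda=1$ trace removes the penalty, up to an exponentially small term, when the policy acts on it.
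\end{remark}

Theorem~\ref{thm:size}(ii) needs a radius below $1-\gamma$, which is restrictive for long horizons. If $\pi$ forgets its past, it suffices to cancel the interaction between nearby time steps. For an integer $\ell\ge1$, the \emph{windowed policy} $\sigma_\ell$ plays the mixture $(1-\alpha_t)\pi+\alpha_t\pi'$ at time $t$, where
\begin{equation}\label{eq:window}
\alpha_t=\min\Big\{1,\frac1{2R_t}\Big\},\qquad R_t=\prod_{u=(t-\ell)^+}^{t-1}(1+\alpha_uf_u),
\end{equation}
and $\alpha_t=1$ if $R_t=0$. This is the conservative mixture of \citet{kakade2002}, with its coefficient set by feedback. Its target is the surrogate of the midpoint $(\pi+\pi')/2$, which is $\frac12L_\pi^g(\pi')$.

Let $\Delta(\ell)=\sup_{s,s'}\|\mathbf P_\pi^\ell(s,\cdot)-\mathbf P_\pi^\ell(s',\cdot)\|_{\mathrm{TV}}$, and let $\epsilon^g=\sup_s|\bar A^g(s)|$ be the constant that appears in the CPO bound.

\begin{theorem}[Horizon-Free Bound]\label{thm:mixing}
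Let $\tau$ be a positive integer with $\gamma^\tau\Delta(\tau)\le1/e$. Suppose that $v(\pi,\pi')\le v$ with $0<v\le1/(8\tau)$, and set $\ell=\tau\lfloor(8\tau v)^{-1/2}\rfloor$. Then, for every signal $g$,
\[
(1-\gamma)\Big|J^g(\sigma_\ell)-J^g(\pi)-\tfrac12L^g_\pi(\pi')\Big|\le5\,\epsilon^g\exp\Big(-\frac1{\sqrt{8\tau v}}\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:mixing}.\end{proof}

The choice $\tau=\lceil1/(1-\gamma)\rceil$ is always allowed. If $\pi$ mixes, then $\tau$ can be chosen independently of $\gamma$. Moreover $\epsilon^g\le\spn(Q^g_\pi)\le\spn(g)\big(1+\sum_{t\ge0}\gamma^t\Delta(t)\big)\le3\tau\,\spn(g)$. The bound is then uniform as $\gamma\to1$. Nothing is assumed about the mixing of $\pi'$.

\subsection{Lower Bounds}

In the next theorem $\calA=\{-1,1\}$, the current policy $\pi$ is uniform, and the proposal is $\pi_x(a|s)=(1+xa)/2$. Its radius is $v=x^2$. For $\beta\in(0,1]$, the \emph{$\beta$-walk} is the MDP on $\mathbb Z$ that starts at $0$, moves from $s$ to $s+a$ with probability $\beta$, and otherwise returns to $0$.

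\begin{theorem}[Optimal Exponents and the Need for Memory]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Let $1/x$ be a positive integer and let $\psi=\operatorname{arcosh}(1/(\gamma\beta))$. In the $\beta$-walk with cost $c=\one\{s<-1/x\}$, every policy $\sigma$ has
\[
(1-\gamma)\,\err^c(\sigma)\ge\frac{x\,e^{-\psi/x}}{2\sinh\psi}.
\]
\item[(ii)] Let $\gamma\ge3/4$ and $0<x\le\sqrt{1-\gamma}$. There are two finite CMDPs with the same states, reward $r$ and cost $c$, and with identical $d_\pi$, $Q^r_\pi$ and $Q^c_\pi$, such that every stationary policy $\hat\pi$ satisfies, in at least one of them,
\[
(1-\gamma)\max\big\{|\err^r(\hat\pi)|,|\err^c(\hat\pi)|\big\}\ge\frac{v}{1000(1-\gamma)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Since $\cosh\psi\ge1+\psi^2/2$, we have $\psi^2\le2(1-\gamma\beta)/(\gamma\beta)$. For $\beta=1$ this gives $\psi/x\le\sqrt{2(1-\gamma)/(\gamma v)}$. So the exponent of Theorem~\ref{thm:size}(ii) is sharp up to a factor $\sqrt\gamma$. For $\tau\ge2$ and $\gamma\ge\beta=1-1/\tau$, we have $\Delta(\tau)\le\beta^\tau\le1/e$ and $\psi\le4/\sqrt\tau$. Since $\frac12L^c_\pi(\pi_{2x})=L^c_\pi(\pi_x)$, the exponent of Theorem~\ref{thm:mixing} is sharp up to an absolute constant.

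Part (ii) covers every rule that computes a stationary policy from on-policy values and state frequencies, as the idealized updates of CPO, PCPO, FOCOPS and CUP do. A single trace policy has exponentially small error in both CMDPs.

\section{TUP: Trace Update Policy}\label{sec:algorithm}

We now use Theorem~\ref{thm:main} to design a safe algorithm. In this section $\calS$ is finite, $\pi_0$ is feasible, and all on-policy expectations are exact. At update $k$, the proposals range over any compact convex set $\Pi_k$ of stationary policies that contains $\pi_k$. For example, $\Pi_k$ may be the convex hull of $\pi_k$ and several trained networks.

\subsection{Methodology}

\textbf{Step 1: Safe Improvement.} Let $\pi_k'$ solve
\begin{equation}\label{eq:program}
\max_{\pi'\in\Pi_k}\ L^r_{\pi_k}(\pi')-N(\pi_k,\pi')
\quad\text{s.t.}\quad
J^{c_i}(\pi_k)+L^{c_i}_{\pi_k}(\pi')+N(\pi_k,\pi')\le b_i,\quad i=1,\dots,m,
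\end{equation}
and deploy the trace policy $\sigma_k=\sigma_{\pi_k,\pi'_k}$. The program is convex and its functions are continuous. It is always feasible, because $\pi'=\pi_k$ satisfies the constraints.

\textbf{Step 2: Projection.} Remove the memory by setting
\begin{equation}\label{eq:projection}
\pi_{k+1}(a|s)=\mu_{\sigma_k}(s,a)/d_{\sigma_k}(s),
\end{equation}
with an arbitrary choice where $d_{\sigma_k}(s)=0$. This is the forward KL projection of $\sigma_k$ onto stationary policies, that is, exact behavior cloning. By \citet[Theorem~3.1]{altman1999}, the policy (\ref{eq:projection}) has the same occupancy as $\sigma_k$. It therefore has the same return and the same costs.

We measure stationarity by the best normalized margin that the surrogates promise inside a trust region:
\[
G_k=(1-\gamma)\sup_{\pi'\in\Pi_k,\ v(\pi_k,\pi')\le1-\gamma}\ \min\Big\{L^r_{\pi_k}(\pi'),\ \min_i\big[b_i-J^{c_i}(\pi_k)-L^{c_i}_{\pi_k}(\pi')\big]\Big\}.
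\]
This is the Fritz John measure of feasible-direction methods. It is zero exactly when no proposal in the region improves the linearized return while strictly satisfying the linearized constraints.

\begin{theorem}[Safety and Convergence]\label{thm:algorithm}
Let $0<\varepsilon\le1/2$. TUP has the following properties.
\begin{enumerate}
\item[(i)] Every $\sigma_k$ and every $\pi_k$ is feasible, and $J^r(\pi_{k+1})=J^r(\sigma_k)\ge J^r(\pi_k)$.
\item[(ii)] At most $(2/\varepsilon)\log(4/\varepsilon)$ indices $k$ have $G_k>\varepsilon$.
\item[(iii)] Let each $\Pi_k$ be the set of all stationary policies. Let $\pi_\circ$ satisfy $J^{c_i}(\pi_\circ)\le b_i-\xi/(1-\gamma)$ for all $i$, where $0<\xi\le1$. Assume one of the following:
\begin{itemize}
\item[(a)] $d_{\pi_\star},d_{\pi_\circ}\le Cd_{\pi_k}$ for all $k$, and put $B=2C/(1-\gamma)$;
\item[(b)] $\mu_{\pi_\star},\mu_{\pi_\circ}\le C\mu_{\pi_k}$ for all $k$, and put $B=C/\sqrt{1-\gamma}$.
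\end{itemize}
Then $(1-\gamma)\big(J^r(\pi_\star)-J^r(\pi_k)\big)\le\varepsilon$ for every $k\ge2B\log\frac{4B}{\varepsilon\xi}\log\frac2\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:algorithm}.\end{proof}

The algorithm does not need to know $\pi_\circ$, $\xi$ or $C$, and it may start on the boundary of the feasible set. The number of constraints does not enter the rates, and the Slater margin enters only through its logarithm. If $\rho_0$ has full support, then $d_{\pi_k}\ge(1-\gamma)\rho_0$ gives (a) with the usual distribution mismatch coefficient divided by $1-\gamma$.

\begin{remark}[Comparison with \citealp{kakade2002}]
Suppose that a proposal in the trust region promises a normalized gain $\varepsilon$. A quadratic penalty forces a step proportional to $\varepsilon$, and hence a gain of order $\varepsilon^2$. This is the source of the $O(\varepsilon^{-2})$ iteration bound of conservative policy iteration. The proof of part (ii) uses the step $1/\log(4/\varepsilon)$ and gains $\varepsilon/(2\log(4/\varepsilon))$.
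\end{remark}

Without constraints, the value of (\ref{eq:program}) at an interior solution is the largest improvement that the surrogate can certify by any argument.

\begin{proposition}[Optimal Certified Gain]\label{prop:gain}
Let $m=0$. Suppose that (\ref{eq:program}) attains its value $\Gamma$ in the relative interior of $\Pi_k$. Then there is a history-dependent reward $\tilde r$ with values in $[0,1]$ such that $L^{\tilde r}_{\pi_k}=L^r_{\pi_k}$ on $\Pi_k$, and $J^{\tilde r}(\sigma)-J^{\tilde r}(\pi_k)\le\Gamma$ for every policy $\sigma$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:gain}.\end{proof}

\textbf{Practical Implementation.}
Sampling from (\ref{eq:trace-policy}) does not require the normalizing constant. If $W_t\ge1$, use $\pi'$ with probability $1/W_t$ and $\pi$ otherwise. If $W_t<1$, draw $a\sim\pi'(\cdot|s_t)$ until it is accepted, accepting with probability $\big(1-(1-W_t)\pi(a|s_t)/\pi'(a|s_t)\big)^+$. Each trial succeeds with probability at least $W_t$.

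When $\pi'\ll\pi$, the constraints in (\ref{eq:program}) have simple unbiased estimators. Run $\pi$ until an independent time $T$ with $\Pro(T=t)=(1-\gamma)\gamma^t$, and put
\[
X=W_{T+1}\,c(s_T,a_T)+W_{T+1}^-.
\]
Then $X$ is convex in $\pi'$, and $\E X=(1-\gamma)\big(J^c(\pi)+L^c_\pi(\pi')+N\big)$ by (\ref{eq:signed}) below. We have $0\le X\le|W_{T+1}|$, and the $f_t$ are martingale differences. Hence
\[
\E X^2\le1+\frac1{1-\gamma}\E_{s\sim d_\pi}\big[\chi^2(\pi'(\cdot|s)\,\|\,\pi(\cdot|s))\big],
\]
which is linear in the horizon. Theorem~\ref{thm:algorithm} does not include the errors of sampling or of inexact cloning, and an implementation must leave a margin for them. Cloning can be avoided by treating $(s,W)$ as the new state, at the price of one more stored number per update.

\section{Related Work}

We compare our results with three lines of work, and then credit the tools that we borrow.

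\textbf{Performance Difference Bounds.}
The bound of \citet{kakade2002} was refined by \citet{pirotta2013}, \citet{schulman2015} and \citet{achiam2017}. \citet{zhang2021} replace the horizon by a mixing constant. \citet{vaswani2022} prove a lower bound with an averaged forward KL penalty for a logarithmic surrogate. \citet{li2025} improve the dependence on the horizon in the episodic case. \citet{yang2022b} revise the constants of CUP and keep a penalty that vanishes at $\lambda=1$. All these works study the stationary policy $\pi'$, for which Theorem~\ref{thm:lower}(ii) rules out an error below second order. To our knowledge, no earlier work asks which policy best realizes a given surrogate.

\textbf{Nonlinear Surrogates.}
Another way to reduce the error is to keep $\pi'$ and change the surrogate. Taylor expansions \citep{tang2020} and multi-step surrogates \citep{gan2024} add products of importance ratios. Trajectory importance sampling \citep{thomas2015,metelli2018} keeps the full product and is exact. These objectives are no longer linear or concave in $\pi'$. We keep the linear surrogate, so that the safe update stays convex and existing advantage estimators can be used.

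\textbf{Non-Stationary Policies and Fast Rates.}
A policy that deviates from $\pi$ at a single time step has a return that is exactly linear in the deviation. Expansions in the number of deviations appear in \citet{ross2010}. Single deviations already give steps of order $1-\gamma$, the regime of Theorem~\ref{thm:size}(iii) and of case (a) in Theorem~\ref{thm:algorithm}. The trace extends this to steps of order $\sqrt{1-\gamma}$, and Theorem~\ref{thm:lower}(i) shows that this is the limit. Without constraints, \citet{scherrer2014} obtains $O(\log\varepsilon^{-1})$ iterations with non-stationary policies. For CMDPs, \citet{gladin2022} obtain linear convergence by a dual method. Its iteration count grows with $m$, and it does not keep the iterates feasible.

\textbf{Borrowed Tools.}
\citet{bremner2017} sample approximately from a signed measure by truncating its conditional marginals one at a time, in order to simulate noisy quantum circuits. The positive part in (\ref{eq:trace-policy}) is the same device. We apply it to the signed measure behind the surrogate, whose conditional marginals turn out to depend on one number and not on the dynamics. The recursion behind (\ref{eq:window}), before the cap is imposed, is that of an independence polynomial; see \citet{scott2005} for the positivity of such polynomials.

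\section{An Exactly Solvable Example}

We report no learning experiments. The following values come from closed formulas and show the size of the effect.

Take the $\beta$-walk with $\beta=1$ and the proposal $\pi_x$, where $1/x$ is an integer. Here $W_t=1+xs_t$, so (\ref{eq:walk}) below gives $(1-\gamma)N=xe^{-\psi/x}/(2\sqrt{1-\gamma^2})$. This bounds the normalized error of the trace policy for every cost with values in $[0,1]$.

For comparison, run $\pi_x$ itself with the cost $c(s)=(1-\cos\theta s)/2$, where $\cos\theta=\gamma$. Since $\E_{\pi_x}e^{i\theta s_t}=(\cos\theta+ix\sin\theta)^t$, summing a geometric series gives $L^c_\pi(\pi_x)=0$ and
\[
(1-\gamma)\,\err^c(\pi_x)=\frac{\gamma^2x^2}{2(1+\gamma)(1-\gamma^2+\gamma^2x^2)}.
\]
For $\gamma=0.99$, the normalized errors are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Step $x$ & $1/25$ & $1/50$ & $1/100$ & $1/200$\\
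\midrule
Proposal $\pi_x$, this cost & $1.8\cdot10^{-2}$ & $4.9\cdot10^{-3}$ & $1.2\cdot10^{-3}$ & $3.1\cdot10^{-4}$\\
Trace policy, worst cost & $4.1\cdot10^{-3}$ & $5.8\cdot10^{-5}$ & $2.4\cdot10^{-8}$ & $8.2\cdot10^{-15}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

The linear surrogate of trust region methods is the return of a signed measure on trajectories. A policy with one number of memory reproduces this measure as closely as any policy can. Inside a trust region the remaining error is exponentially small, and this gives convex updates that are exactly safe and whose gain is nearly linear in the surrogate gain. The exponential bounds need a radius below the inverse horizon or the inverse mixing time, and this restriction is necessary. A full analysis with learned critics and inexact cloning, and an empirical evaluation, remain open.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

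Let $\calH_t$ be the set of paths $h=(s_0,a_0,\dots,s_t,a_t)$. For $h\in\calH_t$, put
\[
\omega(h)=\rho_0(s_0)\prod_{u<t}\Pro(s_{u+1}|s_u,a_u).
\]
Under any policy, the probability of $h$ is $\omega(h)$ times the product of its $t+1$ action probabilities. We denote this product by $p_{t+1}$ for $\pi$, and by $z_{t+1}$ for the trace policy, with $p_0=z_0=1$.

\textbf{Step 1: The surrogate is the return of a signed measure.}
Let $\pi^{(u)}$ be the policy that uses $\pi'$ at time $u$ and $\pi$ at all other times, and let $p^{(u)}_{t+1}$ be its product of action probabilities. Define $w_0=1$ and
\[
w_{t+1}=p_{t+1}+\sum_{u\le t}\big(p^{(u)}_{t+1}-p_{t+1}\big).
\]
Then $\sum_{\calH_t}\omega w_{t+1}=1$ and $\sum_{\calH_t}\omega|w_{t+1}|\le2t+3$, so all sums below converge absolutely. By (\ref{eq:pdl}), $J^g(\pi^{(u)})-J^g(\pi)=\gamma^u\E_\pi[\bar A^g(s_u)]$. Summing over $u$, and using $p^{(u)}_{t+1}=p_{t+1}$ for $u>t$, we obtain
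\begin{equation}\label{eq:signed}
J^g(\pi)+L^g_\pi(\pi')=\sum_{t\ge0}\gamma^t\sum_{h\in\calH_t}\omega(h)\,w_{t+1}(h)\,g(s_t,a_t).
\end{equation}
If $p_t>0$, then $w_t=p_tW_t$. If $p_t=0$, then $w_t\ge0$ and $W_t=+\infty$. Hence $w_t<0$ exactly when $W_t<0$, and
\begin{equation}\label{eq:negative}
\sum_{\calH_t}\omega\,w_{t+1}^-=\E_\pi\big[W_{t+1}^-\big].
\end{equation}
Separating the term $u=t$ in the definition of $w_{t+1}$ gives
\begin{equation}\label{eq:recursion}
w_{t+1}=w_t\,\pi(a_t|s_t)+p_t\big(\pi'(a_t|s_t)-\pi(a_t|s_t)\big).
\end{equation}

\textbf{Step 2: On every path, $z_t\le w_t^+$.}
We use induction, starting from $z_0=w_0=1$. If $z_t=0$, then $z_{t+1}=0$. Otherwise $0<z_t\le w_t$, so $W_t\in(0,\infty]$ and $1/W_t=p_t/w_t$. The numbers inside the positive part in (\ref{eq:trace-policy}) sum to one over $a$. Their positive parts therefore sum to at least one, and normalizing can only decrease them. By (\ref{eq:recursion}),
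\[
z_{t+1}\le w_t\Big(\pi(a_t|s_t)+\frac{p_t}{w_t}\big(\pi'(a_t|s_t)-\pi(a_t|s_t)\big)\Big)^+=w_{t+1}^+.
\]

\textbf{Step 3: The upper bound.}
Consider the signed measure $\nu_t=\omega\,(z_{t+1}-w_{t+1})$ on $\calH_t$. Its total mass is zero. Where $w_{t+1}\ge0$, Step 2 gives $\nu_t\le0$. Where $w_{t+1}<0$, Step 2 gives $z_{t+1}=0$, so $\nu_t=\omega w_{t+1}^-$. By (\ref{eq:negative}), the positive and negative parts of $\nu_t$ both have mass $\E_\pi[W_{t+1}^-]$. Therefore
\[
\Big|\sum_{h\in\calH_t}\nu_t(h)\,g(s_t,a_t)\Big|\le\spn(g)\,\E_\pi\big[W_{t+1}^-\big].
\]
Multiplying by $\gamma^t$, summing, and using (\ref{eq:signed}) proves (\ref{eq:main}).

\textbf{Step 4: The converse.}
After recording the trace, the state space is still countable. Let $c((s,W),a)=\one\{W+f(s,a)<0\}$. Along a path, the cost at time $t$ is $\one\{w_{t+1}<0\}$. So (\ref{eq:signed}) and (\ref{eq:negative}) give $J^c(\pi)+L^c_\pi(\pi')=-N(\pi,\pi')$. Every policy has $J^c(\sigma)\ge0$, and hence $\err^c(\sigma)\ge N(\pi,\pi')$. \qed

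\section{Proof of Theorem \ref{thm:size}}\label{app:size}

\textbf{Step 1: Part (i).}
We may assume that the averaged KL divergence is finite. Then $Y=\prod_{u\le t}(1+f_u)$ is positive almost surely under $\pi$, and $\E_\pi Y\le1$. Since $f_u\ge\log(1+f_u)$, we have $W_{t+1}\ge1+\log Y$. Hence
\[
W_{t+1}^-\le(-1-\log Y)^+\le Y-1-\log Y.
\]
Taking expectations gives $\E_\pi W_{t+1}^-\le\sum_{u\le t}\E_\pi\KL(\pi(\cdot|s_u)\,\|\,\pi'(\cdot|s_u))$. Multiplying by $\gamma^t$ and summing proves (i).

\textbf{Step 2: An exponential moment bound.}
Suppose that $\theta>0$, $0\le y<1-\gamma$, and $\E_{a\sim\pi}e^{-\theta f(s,a)}\le e^y$ for all $s$. Conditioning step by step gives $\E_\pi e^{-\theta W_{t+1}}\le e^{-\theta+(t+1)y}$. For every real $w$ we have $w^-\le e^{-\theta w}/(e\theta)$. Using $e^{-y}\ge1-y>\gamma$, we get
\begin{equation}\label{eq:mgf}
N\le\frac{e^{-\theta}}{e\theta}\sum_{t\ge0}\gamma^te^{(t+1)y}
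=\frac{e^{-\theta}}{e\theta\,(e^{-y}-\gamma)}
\le\frac{e^{-\theta}}{e\theta\,(1-\gamma-y)}.
\end{equation}

\textbf{Step 3: Parts (ii) and (iii).}
For (ii), let $\kappa=\sqrt{2(1-\gamma)/v}\ge2$ and $\theta=\kappa-1$. By (\ref{eq:radius}) we can take $y=\theta^2v/2=(1-\gamma)\theta^2/\kappa^2\le(1-\gamma)\theta/\kappa$. Then $1-\gamma-y\ge(1-\gamma)/\kappa$, and (\ref{eq:mgf}) gives $(1-\gamma)N\le e^{-\kappa}\kappa/(\kappa-1)\le2e^{-\kappa}$.

For (iii), we have $f\ge-x$. Take $\theta=(1-\gamma)/(2x)\ge1$ and $y=\theta x=(1-\gamma)/2$. Then (\ref{eq:mgf}) gives $(1-\gamma)N\le2e^{-\theta}/(e\theta)\le e^{-\theta}$. \qed

\textbf{The radius of a Gaussian update.}
Fix a state at which the KL divergence is $\delta$. Under $\pi$, the ratio $1+f$ has the law of $F(Z)=\exp(\sqrt{2\delta}\,Z-\delta)$, where $Z$ is standard normal. The dual form of Talagrand's transport inequality \citep{bobkov1999} states that $\E e^{\phi(Z)}\le e^{\E\chi(Z)}$ whenever $\chi(Z)$ is integrable and $\phi(y)\le\chi(z)+(y-z)^2/2$ for all $y,z$. Since $F$ is convex, this condition holds for $\phi=-\theta F$ and $\chi=-\theta F+\theta^2(F')^2/2$. Now $\E F(Z)=1$ and $\E F'(Z)^2=2\delta e^{2\delta}$, which gives (\ref{eq:radius}) with $v=2\delta e^{2\delta}$.

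\section{Proof of Theorem \ref{thm:mixing}}\label{app:mixing}

We first show that a short product of ratios is rarely small.

\begin{lemma}\label{lem:product}
Let $y_1,\dots,y_n\ge-1$ be martingale differences, with $n\le\ell$. Suppose that, conditionally on the past, $\E e^{-\theta y_j}\le e^{\theta^2v/2}$ for all $\theta\ge0$. Then
\[
\Pro\Big(\prod_{j\le n}(1+y_j)<\frac12\Big)\le3e^{-\kappa},\qquad\text{where }\kappa=\frac1{8\ell v}.
\]
\end{lemma}

\begin{proof}
We may assume $\kappa\ge\log2$, since otherwise the bound exceeds one. Chernoff's bound gives $\Pro(y_j<-1/2)\le e^{-1/(8v)}=e^{-\ell\kappa}$. As $\ell\le2^{\ell-1}$, the probability that some $y_j$ is below $-1/2$ is at most $\ell e^{-\ell\kappa}\le e^{-\kappa}$.

Let $\theta=4\kappa$, and define $q\ge1$ by $\theta=(q+1)\log4$. We claim that
\begin{equation}\label{eq:pointwise}
\Phi(y)+qy\le e^{-\theta y}+\theta y,\qquad\text{where }
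\Phi(y)=\begin{cases}(1+y)^{-q},&y\ge-1/2,\\0,&y<-1/2.\end{cases}
\end{equation}
For $y<-1/2$, the left side is negative and the right side is at least one. At $y=0$ the two sides are equal. For $y>-1/2$ their derivatives are
\[
q\big(1-(1+y)^{-q-1}\big)\qquad\text{and}\qquad\theta\big(1-e^{-\theta y}\big),
\]
and $q\le\theta$. For $y\ge0$ we have $1+y\le4^y$, so both derivatives are nonnegative and the first is the smaller. For $-1/2\le y\le0$ we have $1+y\ge4^y$, so both are nonpositive and the first is the larger. Integrating from $0$ proves (\ref{eq:pointwise}).

The linear terms in (\ref{eq:pointwise}) have conditional mean zero at $y=y_j$. Hence $\E\prod_j\Phi(y_j)\le e^{\ell\theta^2v/2}=e^\kappa$. If all $y_j\ge-1/2$ and $\prod_j(1+y_j)<1/2$, then $\prod_j\Phi(y_j)>2^q=e^{2\kappa}/2$. By Markov's inequality, this event has probability at most $2e^{-\kappa}$.
\end{proof}

\textbf{Step 1: An identity for the error.}
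Let $\calF_t$ be generated by $(s_0,a_0,\dots,s_t)$. Since the radius is finite, $\pi'\ll\pi$. The density of $\sigma_\ell$ relative to $\pi$ on $\calF_t$ is $Z_t=\prod_{0\le u<t}(1+\alpha_uf_u)$, where $Z_t=1$ for $t\le0$. We have $Z_t=Z_{t-\ell}R_t$, so (\ref{eq:window}) gives
\[
2Z_t\alpha_t=Z_{t-\ell}\min\{2R_t,1\}=Z_{t-\ell}-Z_{t-\ell}(1-2R_t)^+.
\]
By (\ref{eq:pdl}), $J^g(\sigma_\ell)-J^g(\pi)=\sum_t\gamma^t\E_\pi[Z_t\alpha_t\bar A^g(s_t)]$. Therefore
\[
2\big(J^g(\sigma_\ell)-J^g(\pi)\big)-L^g_\pi(\pi')
=\underbrace{\sum_t\gamma^t\E_\pi\big[(Z_{t-\ell}-1)\bar A^g(s_t)\big]}_{\mathrm{I}}
-\underbrace{\sum_t\gamma^t\E_\pi\big[Z_{t-\ell}(1-2R_t)^+\bar A^g(s_t)\big]}_{\mathrm{II}}.
\]

\textbf{Step 2: Bound the term I.}
The summands with $t\le\ell$ vanish. For $t>\ell$, the Markov property under $\pi$ shows that the expectation equals
\[
\E_{\sigma_\ell}\big[(\mathbf P_\pi^\ell\bar A^g)(s_{t-\ell})\big]-\E_\pi\big[(\mathbf P_\pi^\ell\bar A^g)(s_{t-\ell})\big].
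\]
Its absolute value is at most $\spn(\mathbf P_\pi^\ell\bar A^g)\le2\epsilon^g\Delta(\ell)$. So $(1-\gamma)|\mathrm I|\le2\epsilon^g\gamma^\ell\Delta(\ell)$.

\textbf{Step 3: Bound the term II.}
The coefficient $\alpha_u\in[0,1]$ is $\calF_u$-measurable. Under $\pi$, the variables $\alpha_uf_u$ thus satisfy the assumptions of Lemma~\ref{lem:product}. Applying the lemma conditionally on $\calF_{(t-\ell)^+}$, and using $\E_\pi Z_{t-\ell}=1$, we get $(1-\gamma)|\mathrm{II}|\le3\epsilon^ge^{-1/(8\ell v)}$.

\textbf{Step 4: Choose the window.}
Let $\vartheta=(8\tau v)^{-1/2}\ge1$ and $j=\lfloor\vartheta\rfloor$, so that $\ell=j\tau$. The coefficient $\Delta$ is submultiplicative, so $\gamma^\ell\Delta(\ell)\le e^{-j}\le e^{1-\vartheta}$. Also $1/(8\ell v)=\vartheta^2/j\ge\vartheta$. The normalized error is therefore at most $\frac12(2e+3)\epsilon^ge^{-\vartheta}\le5\epsilon^ge^{-\vartheta}$. \qed

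\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Proof of Part (i)}

Put $\zeta=\gamma\beta$ and $K=1/x$. The flow equation of the uniform policy is
\[
d_\pi(j)=(1-\zeta)\one\{j=0\}+\tfrac\zeta2\big(d_\pi(j-1)+d_\pi(j+1)\big).
\]
Its solution among probability distributions is $d_\pi(j)=\frac{1-z}{1+z}z^{|j|}$, where $z=e^{-\psi}$ satisfies $z+1/z=2/\zeta$. Hence
\begin{equation}\label{eq:walk}
\E_{s\sim d_\pi}\big[(1+xs)^-\big]=x\,\frac{1-z}{1+z}\sum_{i\ge1}i\,z^{K+i}=\frac{x\,z^K}{1/z-z}=\frac{x\,e^{-\psi/x}}{2\sinh\psi}.
\end{equation}
We have $W_{t+1}=1+x\sum_{u\le t}a_u$. Given the reset times, $s_t$ is the sum of the actions taken after the last reset and before time $t$. The other actions are independent of these and have mean zero. So $\E_\pi[W_{t+1}|s_t]=1+xs_t$. By (\ref{eq:signed}), $(1-\gamma)(J^c(\pi)+L^c_\pi(\pi_x))$ equals minus the quantity (\ref{eq:walk}). Since $J^c(\sigma)\ge0$, the claim follows. \qed

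\subsection{Proof of Part (ii)}

We use signals with values in $[-1,1]$. Mapping them affinely to $[0,1]$ halves all errors.

\textbf{Step 1: Two CMDPs.}
Let $n=\lfloor(4(1-\gamma))^{-1/2}\rfloor\ge1$, so that $\frac1{16}\le n^2(1-\gamma)\le\frac14$. There are two walks, with states $(1,j)$ and $(2,j)$ for $|j|<n$. There are also five absorbing states $R_+,R_-,C_+,C_-,O$. The process starts at $(1,0)$. Inside a walk, action $a$ moves $j$ to $j+a$. The walk \emph{exits with sign} $\iota\in\{+,-\}$ when this would give $j+a=\iota n$. For $u\in\{+,-\}$, the CMDP $M_u$ has the following exits.
\begin{itemize}
\item When the first walk exits with sign $\iota$, the next state is $R_\iota$ with probability $1/2$. Otherwise it is $(2,0)$ if $\iota=u$, and $O$ if $\iota\ne u$.
\item When the second walk exits with sign $\iota$, the next state is $C_\iota$.
\end{itemize}
The reward is $\pm1$ at $R_\pm$ and the cost is $\pm1$ at $C_\pm$. Both are zero elsewhere.

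Under $\pi$ the two exit signs are symmetric, so $d_\pi$ does not depend on $u$. The states $(2,0)$ and $O$ both have value zero, for the reward and for the cost. So $Q^r_\pi$ and $Q^c_\pi$ do not depend on $u$ either.

\textbf{Step 2: Returns and surrogates.}
Fix a stationary policy. Let $p_\iota=\E[\gamma^T;\text{ the exit sign is }\iota]$, where $T$ is the duration of the first walk. Define $q_\iota$ in the same way for the second walk started at $(2,0)$. These numbers do not depend on $u$. In $M_u$,
\begin{equation}\label{eq:two}
(1-\gamma)J^r=\tfrac12(p_+-p_-),\qquad(1-\gamma)J^c=\tfrac12\,p_u\,(q_+-q_-).
\end{equation}
Under $\pi$ all four numbers equal $\phi/2$, where
\[
\phi=\E_\pi\gamma^T\ge1-(1-\gamma)\E_\pi T=1-(1-\gamma)n^2\ge3/4.
\]
In particular $J^r(\pi)=J^c(\pi)=0$. Under $\pi_x$, we have $p_\iota=q_\iota=\E_\pi[\gamma^T\prod_{t<T}(1+xa_t);\text{ the exit sign is }\iota]$. On this event $\sum_{t<T}a_t=\iota n$, so the derivative at $x=0$ is $\iota n\phi/2$. By (\ref{eq:pdl}), $L^g_\pi(\pi_x)$ is $x$ times the derivative of $J^g(\pi_x)$ at zero. With $y=xn\le1/2$, both CMDPs therefore have
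\[
(1-\gamma)L^r_\pi(\pi_x)=\phi y/2,\qquad(1-\gamma)L^c_\pi(\pi_x)=\phi^2y/4.
\]

\textbf{Step 3: No stationary policy matches both.}
Let $E$ be the largest normalized absolute error of $\hat\pi$ over the two signals and the two CMDPs. We show that $E\ge3\phi^3y^2/32$. This is clear if $E>\phi^2y/8$, so assume $E\le\phi^2y/8$.

The reward equation in (\ref{eq:two}) gives $p_+-p_-\ge\phi y-2E\ge3\phi y/4$. In particular $p_-\le1/2$. The cost equation in $M_-$ gives $\frac12p_-(q_+-q_-)\ge\phi^2y/8$, and so $q_+-q_-\ge\phi^2y/2$. The normalized costs in $M_+$ and $M_-$ differ by at most $2E$. Hence
\[
2E\ge\tfrac12(p_+-p_-)(q_+-q_-)\ge\tfrac3{16}\phi^3y^2,
\]
as claimed. Using $\phi\ge3/4$ and $y^2\ge v/(16(1-\gamma))$, we get $E\ge v/(405(1-\gamma))$. Rescaling the signals to $[0,1]$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:algorithm}}\label{app:algorithm}

\textbf{Step 1: Safety and monotonicity.}
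All signals have span at most one. By Theorem~\ref{thm:main} and the constraints of (\ref{eq:program}), the policy $\sigma_k$ is feasible. So is $\pi_{k+1}$, which has the same occupancy. Theorem~\ref{thm:main} and the optimality of $\pi_k'$ also give
\begin{equation}\label{eq:gain}
J^r(\pi_{k+1})-J^r(\pi_k)\ge L^r_{\pi_k}(\tilde\pi)-N(\pi_k,\tilde\pi)
\end{equation}
for every $\tilde\pi\in\Pi_k$ that satisfies the constraints of (\ref{eq:program}). The choice $\tilde\pi=\pi_k$ and induction prove (i).

\textbf{Step 2: Stationarity.}
Suppose that $G_k>\varepsilon$, and let $\pi'$ be a proposal that witnesses this. Put $\Lambda=\log(4/\varepsilon)\ge2$ and $\tilde\pi=\pi_k+(\pi'-\pi_k)/\Lambda$. The radius of $\tilde\pi$ is at most $(1-\gamma)/\Lambda^2$. Since $e^{(\sqrt2-1)\Lambda}\ge e(\sqrt2-1)\Lambda\ge\Lambda$, Theorem~\ref{thm:size}(ii) gives
\[
(1-\gamma)N(\pi_k,\tilde\pi)\le2e^{-\sqrt2\Lambda}=\frac\varepsilon2e^{-(\sqrt2-1)\Lambda}\le\frac\varepsilon{2\Lambda}.
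\]
By linearity of the surrogate and feasibility of $\pi_k$,
\[
J^{c_i}(\pi_k)+L^{c_i}_{\pi_k}(\tilde\pi)
=\Big(1-\frac1\Lambda\Big)J^{c_i}(\pi_k)+\frac1\Lambda\Big(J^{c_i}(\pi_k)+L^{c_i}_{\pi_k}(\pi')\Big)
\le b_i-\frac\varepsilon{\Lambda(1-\gamma)}.
\]
So $\tilde\pi$ satisfies the constraints of (\ref{eq:program}). By (\ref{eq:gain}), the normalized return increases by at least $\varepsilon/(2\Lambda)$. It lies in $[0,1]$ and never decreases, so this happens at most $2\Lambda/\varepsilon$ times.

\textbf{Step 3: A proposal that points to the optimum.}
Occupancies of stationary policies form a convex set \citep{altman1999}. Let $\pi_\dagger$ be a stationary policy with occupancy $(1-\varepsilon/4)\mu_{\pi_\star}+(\varepsilon/4)\mu_{\pi_\circ}$. Then
\begin{equation}\label{eq:dagger}
J^r(\pi_\dagger)\ge J^r(\pi_\star)-\frac{\varepsilon}{4(1-\gamma)},\qquad
J^{c_i}(\pi_\dagger)\le b_i-\frac{\varepsilon\xi}{4(1-\gamma)}.
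\end{equation}
Note that $B\ge C\ge1$. Now put $\Lambda=2\log\frac{4B}{\varepsilon\xi}\ge1$ and $\eta=1/(B\Lambda)$. Define
\[
\tilde\pi(\cdot|s)=\pi_k(\cdot|s)+\eta\,\frac{d_{\pi_\dagger}(s)}{d_{\pi_k}(s)}\big(\pi_\dagger(\cdot|s)-\pi_k(\cdot|s)\big),
\]
with $0/0=0$. The mixing coefficient is at most $\eta C\le1$, so $\tilde\pi$ is a policy. By (\ref{eq:pdl}), for every signal,
\begin{equation}\label{eq:direction}
L^g_{\pi_k}(\tilde\pi)=\eta\big(J^g(\pi_\dagger)-J^g(\pi_k)\big).
\end{equation}

In case (a), $\tilde\pi\ge(1-x)\pi_k$ with $x=\eta C=(1-\gamma)/(2\Lambda)$. Theorem~\ref{thm:size}(iii) gives $(1-\gamma)N(\pi_k,\tilde\pi)\le e^{-\Lambda}$.

In case (b), $\tilde\pi\ll\pi_k$. At each visited state, $f=\eta(\mu_{\pi_\dagger}/\mu_{\pi_k}-d_{\pi_\dagger}/d_{\pi_k})$ lies in an interval of length $\eta C$. So the radius is at most $\eta^2C^2/4=(1-\gamma)/(4\Lambda^2)$. Theorem~\ref{thm:size}(ii) gives $(1-\gamma)N(\pi_k,\tilde\pi)\le2e^{-\sqrt8\Lambda}\le e^{-\Lambda}$.

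Since $\Lambda e^{-\Lambda}\le e^{-\Lambda/2}=\varepsilon\xi/(4B)$, in both cases
\begin{equation}\label{eq:smallN}
(1-\gamma)N(\pi_k,\tilde\pi)\le\eta\varepsilon\xi/4.
\end{equation}

\textbf{Step 4: Contraction.}
By (\ref{eq:dagger})--(\ref{eq:smallN}) and feasibility of $\pi_k$, the proposal $\tilde\pi$ satisfies the constraints of (\ref{eq:program}). Let $D_k=(1-\gamma)(J^r(\pi_\star)-J^r(\pi_k))$. Then (\ref{eq:gain}) gives
\[
D_{k+1}\le D_k-\eta(D_k-\varepsilon/4)+\eta\varepsilon/4,
\qquad\text{that is,}\qquad
D_{k+1}-\varepsilon/2\le(1-\eta)(D_k-\varepsilon/2).
\]
As $D_0\le1$, we obtain $D_k\le\varepsilon/2+e^{-\eta k}$. This is at most $\varepsilon$ for $k\ge B\Lambda\log(2/\varepsilon)$. \qed

\section{Proof of Proposition \ref{prop:gain}}\label{app:gain}

Write $\pi=\pi_k$. A history-dependent signal is an ordinary signal in the MDP whose state is the history, so (\ref{eq:signed}) applies to it. Let $\mathcal U$ be the set of such signals with values in $[0,1]$. It is convex, and it is compact in the product topology. Define
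\[
F(u,\pi')=L^r_\pi(\pi')+J^u(\pi)+L^u_\pi(\pi'),\qquad u\in\mathcal U,\ \pi'\in\Pi_k.
\]
This function is affine in each argument. It is continuous in each argument, because the series (\ref{eq:signed}) converges uniformly. By (\ref{eq:signed}) and (\ref{eq:negative}),
\[
\min_{u\in\mathcal U}F(u,\pi')=L^r_\pi(\pi')-N(\pi,\pi').
\]
The minimax theorem \citep{sion1958} gives $u_\star\in\mathcal U$ with $\max_{\pi'\in\Pi_k}F(u_\star,\pi')=\Gamma$. At the given maximizer of (\ref{eq:program}), the last display shows that $F(u_\star,\cdot)\ge\Gamma$. Thus the affine function $F(u_\star,\cdot)$ attains its maximum in the relative interior of $\Pi_k$, and so it equals $\Gamma$ on all of $\Pi_k$.

Evaluating at $\pi'=\pi$ gives $J^{u_\star}(\pi)=\Gamma$. Consequently $L^r_\pi=-L^{u_\star}_\pi$ on $\Pi_k$. Take $\tilde r=1-u_\star$. Then $L^{\tilde r}_\pi=L^r_\pi$ on $\Pi_k$, and every policy satisfies
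\[
J^{\tilde r}(\sigma)\le\frac1{1-\gamma}=J^{\tilde r}(\pi)+\Gamma.
\]
This completes the proof. \qed

\end{document}
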